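# Minimax weights for generalised Bayesian inversion with surrogate models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a surrogate replaces the forward operator of an inverse problem, one can guard against its error by multiplying the squared residual $r^2$ by a weight $w^2(r)$. We determine which weights make this essentially as good as any other method of inference. The criterion is the expected negative log posterior density at the true parameter, in the worst case over a convex class of surrogate errors. With $m$ observations and a suitable scale and offset, a weight is near-minimax for all priors, surrogates and rotation-invariant error classes if and only if

$$\int_0^\infty w^2(r)\,dr<\infty\qquad\text{and}\qquad\int_0^\infty r^{m-1}e^{-w^2(r)r^2/2}\,dr<\infty .$$

The Cauchy loss qualifies. All convex losses and all bounded losses fail. For regular problems with $d$ parameters we drop rotation invariance and come within $\frac d2\log m+O(d)$ of the minimax risk. If the error class is unknown, a fixed average over learning rates adds only an iterated logarithm, which is unavoidable. Finally, on Sobolev classes $W^{k,p}$ with $p<2$, every Gaussian likelihood needs polynomially more forward solves than the Cauchy loss, which needs the optimal number.

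## 1 Introduction

Exploring the posterior of a Bayesian inverse problem takes many evaluations of the forward operator. If these are expensive, a surrogate such as a Gaussian process (GP) emulator is trained in advance. Its error is deterministic and unknown, and ignoring it can concentrate the posterior in the wrong place.

The established remedy treats this error as Gaussian (Kennedy and O'Hagan, 2001; Kaipio and Somersalo, 2007; Bai et al., 2024). Existing theory bounds the distance to the exact posterior (Stuart and Teckentrup, 2018), or shows that contraction rates survive a sufficiently small error (Seizilles and Siebel, 2026). Closest to our criterion, Schneider and Helin (2026) optimise the mean and covariance of a Gaussian error model in expected posterior Kullback–Leibler (KL) divergence, for a given forward operator.

Reimann et al. (2026) question the Gaussian assumption. They use generalised Bayesian inference (Bissiri et al., 2016) with the residual weights of Duran-Martin et al. (2024), and prove robustness and Hellinger bounds. In their experiment with the GP mean, the parameter-dependent, or *dynamic*, inverse multi-quadratic (IMQ) weight scores no better than the prior. They leave open how dynamic weights should be designed, how to tune with guarantees, and whether generalised Bayesian inference is the right framework for surrogate error. We address these questions in their own performance measure, the negative log posterior density (NLPD).

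**Setup and motivation.** Let $\vartheta$ have prior $\pi_0$ on a standard Borel space $T$. After whitening the noise, we observe

$$Y=\widetilde{\mathcal G}(\vartheta)+\zeta(\vartheta)+\eta\in\mathbb R^m,\qquad \eta\sim\mathcal N(0,\sigma^2\mathrm{Id}),\tag{1}$$

with $\eta$ independent of $\vartheta$. Here $\widetilde{\mathcal G}$ is the surrogate and $\zeta=\mathcal G-\widetilde{\mathcal G}$ is its error. We know only that $\zeta$ lies in a class $\mathcal Z$. To decide whether weighting is the right framework, we compare it with every rule that maps observations to distributions on $T$.

**Relevance, contribution and structure.** Our contributions are

- a necessary and sufficient condition for a weight to be near-minimax, with no smoothness, identifiability or finite parameter dimension assumed (Theorem 3.3),
- a closed-form near-minimax posterior for arbitrary convex symmetric error classes in regular problems (Theorem 3.5),
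- a tuning-free posterior for unknown error classes (Theorem 4.1), and
- a polynomial separation in forward solves between the Cauchy loss and all Gaussian likelihoods (Theorem 5.1).

These results are analogues for posterior distributions of the near-optimality of affine estimators and intervals over convex classes (Donoho, 1994; Armstrong and Kolesár, 2021). Several ingredients are classical. Grünwald and Dawid (2004) study the duality between minimax log loss and entropy. Student likelihoods are a standard robust model (Lange et al., 1989). Lemma 3.1 is a form of the weak-$L^1$ factorisation theorem of Nikishin (1970), see also Maurey (1974), obtained by an extremal argument in the style of John (1948). The couplings in our converses come from mismatched decoding (Merhav et al., 1994; Lapidoth, 1996). The central step here is that a single scale function both dominates every admissible error and is attained, in entropy, by a random admissible error.

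Section 2 fixes the framework and Section 3 contains the main results. Section 4 treats gradients and tuning, Section 5 the Sobolev example, and Section 6 the limitations.

## 2 Generalised Bayesian inversion as a minimax problem

### 2.1 Error classes and risk

**Assumption 1.** The surrogate is bounded and measurable. The class $\mathcal Z$ is a non-empty, convex, symmetric and uniformly bounded set of measurable maps $T\to\mathbb R^m$.

**Assumption 2 (Isotropy).** If $\zeta\in\mathcal Z$ and $O$ is an orthogonal matrix, then $O\zeta\in\mathcal Z$.

Isotropy describes our knowledge, and the actual error may be strongly aligned across outputs. For example, let $\widetilde{\mathcal G}$ be the GP mean for a bounded kernel $k\,\mathrm{Id}$ with native space $\mathcal H$. The operators of norm at most $B$ that match the training data at $\vartheta_1,\dots,\vartheta_n$ are exactly $\widetilde{\mathcal G}+\mathcal Z$, where

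$$\mathcal Z=\{\zeta:\ \zeta(\vartheta_i)=0\text{ for all }i,\ \ \|\zeta\|_{\mathcal H}^2\le B^2-\|\widetilde{\mathcal G}\|_{\mathcal H}^2\}.$$

Both assumptions hold. They also hold if $\mathcal H$ is replaced by a Hölder or Sobolev space of bounded functions with a rotation-invariant norm.

A *procedure* is a jointly measurable family $Q(\cdot\,|\,y)$ of probability densities with respect to $\pi_0$. Define

$$R(Q,\zeta)=\mathbb E[-\log Q(\vartheta\,|\,Y)],\qquad R^*=\inf_Q\sup_{\zeta\in\mathcal Z}R(Q,\zeta),\qquad \operatorname{gap}(Q)=\sup_{\zeta\in\mathcal Z}R(Q,\zeta)-R^* .$$

Thus $R$ is the expected NLPD of $Q$ minus that of the prior.

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. For any joint law with $\vartheta\sim\pi_0$, the sum $\mathbb E[-\log Q]+I(\vartheta;Y)$ is the expected KL divergence from the exact posterior to $Q$. Hence

$$\mathbb E[-\log Q(\vartheta\,|\,Y)]\ \ge\ -I(\vartheta;Y)=h(Y\,|\,\vartheta)-h(Y).\tag{2}$$

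In particular, (2) bounds $R^*$ from below when $\zeta$ is drawn at random from $\mathcal Z$, independently of $(\vartheta,\eta)$.

We use two standard inequalities in $\mathbb R^m$ (Cover and Thomas, 2006). The first is $h(X)\le\frac m2\log(2\pi e\,\mathbb E|X-x|^2/m)$ for any fixed $x$. The second is the entropy power inequality $e^{2h(\sum X_i)/m}\ge\sum e^{2h(X_i)/m}$ for independent $X_i$. The volume $v_m$ of the unit ball satisfies $4\le m\,v_m^{2/m}\le2\pi e$.

### 2.2 Weighted posteriors

A *weight* is a bounded function $w:[0,\infty)\to[0,\infty)$ whose loss $\rho(r)=\frac12w^2(r)r^2$ is non-decreasing. The learning rate is absorbed into $w^2$. A *$w$-posterior* is a procedure

$$Q(\vartheta\,|\,y)=\frac1{Z(y)}\exp\Big(a(\vartheta)-\rho\Big(\frac{|y-\widetilde{\mathcal G}(\vartheta)|}{s(\vartheta)}\Big)\Big)\tag{3}$$

with a measurable *scale* $s\ge\sigma$ and a bounded measurable *offset* $a$. For $a=0$ this is the dynamic weighted cross-entropy posterior of Reimann et al. (2026) with covariance $s^2(\vartheta)\mathrm{Id}$. The offset takes the place of the log-determinant in the marginal GP likelihood.

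Two numbers summarise the error class. The first is $\delta=\sup_{\zeta\in\mathcal Z}\int|\zeta|\,d\pi_0$. The second is the least $\kappa$ such that

$$|\zeta(\vartheta)-\zeta(\vartheta')|\le\kappa\,|\widetilde{\mathcal G}(\vartheta)-\widetilde{\mathcal G}(\vartheta')|\qquad\text{for all }\zeta\in\mathcal Z,\ \vartheta,\vartheta'\in T,$$

with $\kappa=\infty$ if there is none.

Fix $m$. We call $w$ **universal** if there are a constant $C_w$ and a function $\omega:[0,\infty]\to[0,1]$ with $\omega(0+)=0$ such that every problem satisfying Assumptions 1 and 2 has a $w$-posterior with

$$\operatorname{gap}(Q)\le C_w+\log\big(1+\omega(\kappa)\log(1+\delta/\sigma)\big).\tag{4}$$

The last term is at most an iterated logarithm. By comparison, the risk of the uncorrected surrogate posterior can grow like $(\delta/\sigma)^2$.

Below, $C$ denotes an absolute constant, and $C',c'>0$ may depend on the quantities held fixed in a statement. We write $\xi=\zeta(\vartheta)+\eta$ for the total error.

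## 3 Theoretical properties

### 3.1 A scale for every convex class

In Sections 3.1 and 3.2, Assumptions 1 and 2 hold and the proofs are rescaled to $\sigma=1$. Let $\mathcal S$ be the set of functions

$$s=\Big(1+\frac1m\sum_ic_i^2|\zeta_i|^2\Big)^{1/2},\qquad \zeta_i\in\mathcal Z,\quad c_i\ge0,\quad\sum_ic_i\le1,\tag{5}$$

where the sum is finite. Every $s\in\mathcal S$ satisfies

$$\int s\,d\pi_0\le1+\delta,\qquad |s(\vartheta)-s(\vartheta')|\le\frac{\kappa}{\sqrt m}\,|\widetilde{\mathcal G}(\vartheta)-\widetilde{\mathcal G}(\vartheta')|\quad\text{if }\kappa<\infty.\tag{6}$$

**Lemma 3.1 (Dominating scale).** *There is $s\in\mathcal S$ such that, for every $\zeta\in\mathcal Z$ and $\lambda>0$,*

$$\mathbb P\big(|\xi|>\lambda\sqrt m\,s(\vartheta)\big)\le8/\lambda .$$

*Proof.* Let $B\ge1$ bound all $|\zeta|$. Choose $s$ that maximises $\int\log s^2\,d\pi_0$ over $\mathcal S$ to within $0.07/B$.

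Given $\zeta\in\mathcal Z$ and $t>0$, divide the coefficients of $s$ by $1+t$ and append $\zeta$ with coefficient $t/(1+t)$. This gives $s_t\in\mathcal S$ with $s_t^2\ge(s^2+t^2|\zeta|^2/m)/(1+t)^2$. By near-maximality,

$$\int\log\Big(1+\frac{t^2|\zeta|^2}{ms^2}\Big)d\pi_0\le2\log(1+t)+\frac{0.07}B .\tag{7}$$

For $\lambda\le B$, take $t=1/\lambda$ to get $\pi_0(|\zeta|>\lambda\sqrt m\,s)\le2.07/(\lambda\log2)\le3/\lambda$. For $\lambda>B$ this event is empty. Also $\mathbb P(|\eta|>\lambda\sqrt m)\le1/\lambda$. Apply both bounds with $\lambda/2$. ∎

**Remark 1.** A standard Cauchy variable $X$ has $\mathbb E\log(1+t^2X^2)=2\log(1+t)$. So the Cauchy law is extremal in (7), which used only convexity and boundedness.

For $s\in\mathcal S$, put $K(\vartheta)=\lfloor\log_2s(\vartheta)\rfloor$. Let $D(\vartheta)$ be the half-open dyadic cube of side $2^{K(\vartheta)}$ that contains $\widetilde{\mathcal G}(\vartheta)$. The random cube $D$ takes finitely many values and determines $K$. Write $\mu$ for its probability mass function and $x_D$ for its centre. By (6), $\mathbb EK\le\log_2(1+\delta)$.

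**Lemma 3.2 (Lower bound for all procedures).** *For every $s\in\mathcal S$, we have $R^*\ge-H(D)-\frac32m$.*

*Proof.* Take $\zeta=\sum_ic_iU_iO_i\zeta_i$, where the $O_i$ are Haar orthogonal matrices, the $U_i$ have density $mu^{m-1}$ on $[0,1]$, and all are independent. Then $\zeta\in\mathcal Z$.

Given $\vartheta$, the summands are independent and uniform on centred balls of radii $c_i|\zeta_i(\vartheta)|$. The entropy power inequality gives

$$e^{2h(Y|\vartheta=t)/m}\ge2\pi e+v_m^{2/m}\sum_ic_i^2|\zeta_i(t)|^2\ge4s^2(t)\ge4\cdot4^{K(t)} .$$

Given $\vartheta$, the error $\xi$ is also centred with second moment at most $ms^2\le4m\,4^K$. Hence $\mathbb E[|Y-x_D|^2\,|\,D]\le\frac{17}4m\,4^K$, and

$$I(\vartheta;Y)\le H(D)+h(Y\,|\,D)-h(Y\,|\,\vartheta)\le H(D)+\frac m2\log\frac{17\cdot2\pi e}{16}\le H(D)+\frac32m .$$

Now apply (2). ∎

### 3.2 Characterisation of universal weights

**Theorem 3.3 (Universal weights).** *A weight is universal if and only if*

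$$\text{(W1)}\quad\int_0^\infty w^2(r)\,dr<\infty\qquad\text{and}\qquad\text{(W2)}\quad\int_{\mathbb R^m}e^{-\rho(|x|)}\,dx<\infty .$$

*For the Cauchy loss $\rho(r)=\frac{m+1}2\log(1+r^2/m)$, every problem satisfying Assumptions 1 and 2 has a posterior (3) with*

$$\operatorname{gap}(Q)\le Cm+\log\big(1+\min\{1,\kappa\}\log(1+\delta/\sigma)\big).\tag{8}$$

In particular, the Cauchy loss is within an absolute constant per observation of the best possible procedure whenever $\kappa\log(1+\delta/\sigma)\le1$.

*Proof of sufficiency.* Take $s$ from Lemma 3.1 and put $\ell=1+\log(1+\delta)$. Set

$$a(\vartheta)=-\log\mu(D(\vartheta))-K(\vartheta)/\ell ,$$

with $a=0$ on the null set where $\mu(D(\vartheta))=0$. Fix $\zeta\in\mathcal Z$. We bound the three terms of

$$R(Q,\zeta)=-\mathbb Ea(\vartheta)+\mathbb E\rho(|\xi|/s(\vartheta))+\mathbb E\log Z(Y).$$

*The offset.* Since $\mathbb EK/\ell\le1/\log2$, we have $-\mathbb Ea\le-H(D)+\frac32$.

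*The loss.* By Lemma 3.1, $|\xi|/s$ is stochastically smaller than $8\sqrt m/U$ with $U$ uniform on $(0,1)$. Therefore

$$\mathbb E\rho(|\xi|/s)\le8\sqrt m\int_{8\sqrt m}^\infty\frac{\rho(r)}{r^2}\,dr\le4\sqrt m\int_0^\infty w^2(r)\,dr .$$

*The normalising constant.* Define

$$F(b)=\int_{|u|\ge b}\exp\Big(-\rho\big(\tfrac12(|u|-\sqrt m)_+\big)\Big)\,du .$$

By (W2), $F(0)<\infty$ and $F(\infty)=0$. Let $b_k(y)$ be the distance from $y$ to the union of the cubes $D(\vartheta')$ of side $2^k$, with $b_k=\infty$ if there are none. If $K(\vartheta')=k$ and $x\in D(\vartheta')$, then

$$\frac{|y-\widetilde{\mathcal G}(\vartheta')|}{s(\vartheta')}\ge\tfrac12\big(2^{-k}|x-y|-\sqrt m\big)_+ .$$

Apply $e^{-\rho}$ and average over $x$ in the cube. The factor $1/\mu(D)$ in $e^a$ cancels the prior mass belonging to each cube, and cubes of equal side are disjoint. Thus

$$Z(y)\le\sum_{k\ge0}e^{-k/\ell}\,F\big(2^{-k}b_k(y)\big).\tag{9}$$

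Suppose $0<\kappa\le1/8$. Outside an event of probability at most $128\kappa$, we have $|\xi|\le\sqrt m\,s(\vartheta)/(16\kappa)$. Consider $\vartheta'$ with $K(\vartheta')=k$ and $|k-K(\vartheta)|\ge2$, and put $M=\max\{k,K(\vartheta)\}$. Then $|s(\vartheta)-s(\vartheta')|\ge2^{M-1}$, so (6) gives

$$|\widetilde{\mathcal G}(\vartheta)-\widetilde{\mathcal G}(\vartheta')|\ge\sqrt m\,2^M/(2\kappa).$$

Both $|\xi|$ and the diameter of $D(\vartheta')$ are at most $\sqrt m\,2^M/(8\kappa)$. Hence $2^{-k}b_k(Y)\ge\sqrt m/(4\kappa)$ for all but three values of $k$. Set

$$\omega(\kappa)=\min\Big\{1,\ 128\kappa+\frac{F(\sqrt m/(4\kappa))}{F(0)}\Big\}.$$

Since $\sum_ke^{-k/\ell}\le1+\ell$, inequality (9) yields

$$\mathbb EZ(Y)\le F(0)\big(3+\omega(\kappa)(1+\ell)\big)\le5F(0)\big(1+\omega(\kappa)\log(1+\delta)\big).$$

For $\kappa>1/8$ we have $\omega=1$ and this follows directly from (9). For $\kappa=0$, run the argument with a positive number in place of $\kappa$ and let it tend to zero.

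Jensen's inequality and Lemma 3.2 now give (4) with

$$C_w=\tfrac32(m+1)+4\sqrt m\int_0^\infty w^2(r)\,dr+\log(5F(0)).$$

For the Cauchy loss, $\int w^2=\pi(m+1)/\sqrt m$. The inequality $1+\frac14(z-1)_+^2\ge\frac16(1+z^2)$ for $z\ge0$ gives $F(\lambda\sqrt m)\le C^m\min\{1,1/\lambda\}$. Using this bound in place of $F$ proves (8). ∎

*Proof of necessity.* Let $T=[0,N]^m$ with uniform prior and $\widetilde{\mathcal G}=\mathrm{id}$. A standard multivariate Cauchy density centred at $y$ and conditioned on $T$ shows that

$$R^*\le-m\log N+C'+(m+1)\sup_{\zeta\in\mathcal Z}\int\log(1+|\zeta|)\,d\pi_0 ,\tag{10}$$

where $C'$ depends only on $m$.

Let $Q$ be any $w$-posterior and put $\Phi(\vartheta,y)=\rho(|y-\vartheta|/s(\vartheta))$. Let $\vartheta'$ have law $\pi_0$ and be coupled with $Y$ in any way. The Gibbs variational inequality gives

$$\mathbb E\log Z(Y)\ge\mathbb E[a(\vartheta')-\Phi(\vartheta',Y)]-I(\vartheta';Y).$$

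The offsets cancel in the risk, so

$$\mathbb E[-\log Q(\vartheta\,|\,Y)]\ge\mathbb E\Phi(\vartheta,Y)-\mathbb E\Phi(\vartheta',Y)-I(\vartheta';Y).\tag{11}$$

To construct $\vartheta'$, let $\Pi:\mathbb R^m\to T$ fold each coordinate by the even $2N$-periodic extension of the identity. Then $|\Pi(\vartheta+x)-(\vartheta+x)|\le2|x|$. If $X$ is spherically symmetric and independent of $\vartheta$, then $\Pi(\vartheta+X)$ has law $\pi_0$. Indeed, attaching independent random signs to the coordinates of $\vartheta+X$ makes it uniform modulo $2N$.

*Failure of (W2).* Take $\mathcal Z=\{0\}$. Let $W$ be independent with density $e^{-\rho(|x|)}/V_M$ on the ball of radius $M$, and put $\vartheta'=\Pi(Y+W)$.

For $N>2M$, the map $\Pi$ is a piecewise isometry with at most $2^m$ pieces on any such ball. Hence

$$h(\vartheta'\,|\,Y)\ge h(W)-m\log2=\mathbb E\rho(|W|)+\log V_M-m\log2 .$$

Since $s\ge1$, we have $\mathbb E\Phi(\vartheta',Y)\le\mathbb E\rho(|Y-\vartheta'|)$. As $N\to\infty$, the right side tends to $\mathbb E\rho(|W|)$ by dominated convergence, because $\rho(r)=O(r^2)$. Thus, uniformly in $s$ and $a$,

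$$R(Q,0)\ge-m\log N+\log V_M-m\log2-o(1).$$

Here $V_M\to\infty$ as $M\to\infty$, and $\delta=0$. Together with (10), this contradicts (4).

*Failure of (W1).* For $0<\tau<1$, let

$$g_\tau(x)=\frac{2\tau\sin x}{1-2\tau\cos x+\tau^2}$$

be the conjugate Poisson kernel. Let $\mathcal Z$ be the convex hull of the maps $\vartheta\mapsto v\,g_\tau(2\pi\vartheta_1/N-t)$ with $|v|=1$ and $t\in[0,2\pi]$.

Kolmogorov's theorem on conjugate functions gives $\int_0^{2\pi}|g_\tau*\nu|^{1/2}\le C$ for all $\tau$ and all real measures $\nu$ on the circle of total variation at most one (Duren, 1970, Theorem 4.2). Applied to each output, it shows that the supremum in (10) is bounded uniformly in $\tau$ and $N$. For fixed $\tau$, the value of $\delta$ stays bounded and $\kappa\to0$ as $N\to\infty$. So the last term of (4) tends to zero.

Draw $v$ and $t$ uniformly and independently. Then $\xi$ is spherically symmetric and independent of $\vartheta$, and its law does not depend on $N$. Fix an integer $\lambda$, let $N$ be a multiple of $\lambda$, and put $B=\{s\ge\lambda\}$. Then

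$$\mathbb E\Phi(\vartheta,Y)\ge(1-\pi_0(B))\,\mathbb E\rho(|\xi|/\lambda).$$

Partition $B$ by the grid of side $\lambda$, and $T\setminus B$ by the unit grid. Draw $\vartheta'$ from $\pi_0$ conditioned on the cell containing $\Pi(Y)$. Then $\vartheta'\sim\pi_0$. Bounding the mutual information by the entropy of the cell gives

$$I(\vartheta';Y)\le\log2+m\log N-\pi_0(B)\,m\log\lambda .$$

Moreover $\Phi(\vartheta',Y)\le\rho(\sqrt m+|Y-\Pi(Y)|)$, whose expectation tends to $\rho(\sqrt m)$. By (10) and (11), uniformly in $s$ and $a$,

$$\operatorname{gap}(Q)\ge\min\{m\log\lambda,\ \mathbb E\rho(|\xi|/\lambda)\}-\rho(\sqrt m)-C'-o(1).\tag{12}$$

As $\tau\to1$, $g_\tau(t)$ tends to $X=\cot(t/2)$, which is standard Cauchy. Given $\zeta(\vartheta)$, we have $|\xi|\ge|\zeta(\vartheta)|$ with probability at least $\frac12$. Fatou's lemma and the failure of (W1) give

$$\liminf_{\tau\to1}\mathbb E\rho(|\xi|/\lambda)\ge\tfrac12\,\mathbb E\rho\big(|X|/(2\lambda)\big)=\infty .$$

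Choosing $\lambda$, then $\tau$, then $N$ makes (12) arbitrarily large, contradicting (4). ∎

**Corollary 3.4.** *No convex loss and no bounded loss is universal. Moreover, consider the IMQ losses*

$$\rho_{\beta,q}(r)=\frac{\beta}{2}\,\frac{r^2}{1+r^2/q^2},\qquad\beta\in\{1,2\},\quad q>0 .$$

*For every $M$ there is a problem on which some Cauchy posterior has gap at most $Cm$, while every IMQ posterior has gap at least $M$, for all choices of $\beta$, $q$, $s$ and $a$.*

*Proof.* Bounded losses violate (W2). A non-zero convex loss grows at least linearly and violates (W1).

For the last claim, use the second construction above. Given $M'$, choose $\lambda$ with $m\log\lambda\ge M'$, and then $\tau$ with $\mathbb E|\xi|^2/(2\lambda^2)>M'$. By monotone convergence there is $q_0$ with $\mathbb E\rho_{1,q_0}(|\xi|/\lambda)\ge M'$.

For $q\ge q_0$, apply (12). Its error terms are uniform because $\rho_{\beta,q}(r)\le r^2$. For $q<q_0$, inequality (11) with $\vartheta'$ independent of $Y$ gives $R\ge-q_0^2$, whereas $R^*\to-\infty$ as $N\to\infty$. Take $M'$ and then $N$ large, and use (8) for the Cauchy loss. ∎

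**Remark 2.** Boundedness of the loss is the hypothesis under which Reimann et al. (2026) prove global bias robustness. It is therefore incompatible with universality. The Gaussian and Huber losses fail from the other side. All Student losses are universal, as are losses growing like $r^\alpha$ with $0<\alpha<1$. The proof also identifies the minimax risk: $R^*=-H(D)$ up to the right side of (8).

### 3.3 Anisotropic error classes

For regular problems we can drop Assumption 2 and make the dependence on $m$ logarithmic.

**Assumption 3.** The dimensions $d\le m$, a convex body $T\subset\mathbb R^d$ and a positive continuous prior density $p_0$ are fixed. We consider a sequence of triples $(\widetilde{\mathcal G},\mathcal Z,\sigma)$ satisfying Assumption 1 such that

- $\widetilde{\mathcal G}$ is bounded in $C^2$ and $|\widetilde{\mathcal G}(\vartheta)-\widetilde{\mathcal G}(\vartheta')|\ge c'|\vartheta-\vartheta'|$, uniformly along the sequence, and
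- all $\zeta\in\mathcal Z$ are bounded by $\Delta\ge\sigma$ and are $L$-Lipschitz, where $\Delta(\Delta+L)/\sigma\to0$.

The surrogate error may thus dominate the noise, provided its second-order effects do not.

Write $J$ for the Jacobian of $\widetilde{\mathcal G}$ and $|x|_S^2=x^\top S^{-1}x$. With $c_i,\zeta_i$ as in (5), consider

$$S=\sigma^2\mathrm{Id}+\sum_ic_i^2\zeta_i\zeta_i^\top,\qquad A=J^\top S^{-1}J,\qquad \Psi(S)=\int\Big(\frac dm\log\det S-\log\det A\Big)d\pi_0 .$$

Choose $S$ that maximises $\Psi$ to within $d/m$. Let $\hat\vartheta(y)$ be a measurable minimiser of $|y-\widetilde{\mathcal G}(\cdot)|$, and let hats on $J,S,A$ denote evaluation at $\hat\vartheta$. Define $Q$ through its Lebesgue density on $T$:

$$p_0(\vartheta)Q(\vartheta\,|\,y)\propto\Big(1+\frac{(\vartheta-\check\vartheta)^\top\hat A(\vartheta-\check\vartheta)}{md}\Big)^{-\frac{d+1}2},\qquad \check\vartheta=\hat\vartheta+\hat A^{-1}\hat J^\top\hat S^{-1}\big(y-\widetilde{\mathcal G}(\hat\vartheta)\big).\tag{13}$$

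**Theorem 3.5 (Arbitrary convex symmetric classes).** *Under Assumption 3, the procedure (13) satisfies*

$$\limsup\ \operatorname{gap}(Q)\le\frac d2\log m+Cd .$$

*Proof. Step 1: the extremal inequality.* Let $P$ be the projection onto the range of $J$ that is orthogonal for $|\cdot|_S$. For $\zeta\in\mathcal Z$, put $U=|P\zeta|_S$ and $V=|\zeta-P\zeta|_S$.

Replacing $S$ by $S+t^2\zeta\zeta^\top$ multiplies $\det S$ by $1+t^2|\zeta|_S^2$. By the Sherman–Morrison formula, it divides $\det A$ by $1+t^2U^2/(1+t^2V^2)$. The functional $\Psi$ is increasing in $S$, and $\Psi(cS)=\Psi(S)+2d\log c$. The perturbation from Lemma 3.1 with $t=1/m$ therefore gives

$$\int\Big[\log\Big(1+\frac{U^2}{m^2+V^2}\Big)+\frac dm\log\Big(1+\frac{|\zeta|_S^2}{m^2}\Big)\Big]d\pi_0\le\frac{5d}m .$$

Multiply by $m/d\ge1$ and use $\frac md\log(1+x)\ge\log(1+\frac mdx)$. Since

$$\Big(1+\frac md\,\frac{U^2}{m^2+V^2}\Big)\Big(1+\frac{V^2}{m^2}\Big)\ge1+\frac{U^2}{md},$$

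we obtain

$$\int\log\Big(1+\frac{|P\zeta|_S^2}{md}\Big)d\pi_0\le5,\qquad\int\log\Big(1+\frac{|\zeta|_S^2}{m^2}\Big)d\pi_0\le5 .\tag{14}$$

*Step 2: slow variation.* We have $\sigma^2\mathrm{Id}\preceq S\preceq2\Delta^2\mathrm{Id}$, and $\vartheta\mapsto(v^\top Sv)^{1/2}$ is $L|v|$-Lipschitz. Hence, with $r=|\vartheta-\vartheta'|$,

$$S(\vartheta')\preceq\Big(1+\frac{Lr}\sigma\Big)^2S(\vartheta),\qquad |(J(\vartheta')-J(\vartheta))u|_S\le\frac{C'\Delta r}\sigma\,|J(\vartheta)u|_S .\tag{15}$$

In the second inequality, $S$ may be evaluated at any point.

*Step 3: upper bound.* Put

$$\Lambda=\log(v_dd^{d/2})+\int\big(\log p_0-\tfrac12\log\det A\big)d\pi_0,\qquad\epsilon=|\xi|(\Delta+L+|\xi|)/\sigma .$$

Then $\mathbb E\epsilon\to0$ uniformly over $\mathcal Z$. Since $|\hat\vartheta-\vartheta|\le C'|\xi|$, (15) gives $-\log\det\hat A\le-\log\det A(\vartheta)+C'\epsilon$. By Taylor's theorem,

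$$\hat U:=|\hat A^{1/2}(\check\vartheta-\vartheta)|=|\hat P(\xi+z)|_{\hat S}\qquad\text{with }|z|\le C'|\xi|^2\le C'\sigma\epsilon .$$

Use coordinates in which $S(\vartheta)=\mathrm{Id}$ and $J(\vartheta)$ is an isometry. If $\epsilon$ is below a fixed threshold, (15) shows that $\hat S$, $\hat J$ and hence $\hat P$ are within $C'\epsilon$ of $S$, $J$ and $P$. Above the threshold, use $\hat U\le|\xi+z|_{\hat S}$ and (15). In both cases

$$\hat U\le|P\xi|_S+C'\epsilon(1+|\xi|_S).$$

Consequently,

$$\log\Big(1+\frac{\hat U}{\sqrt{md}}\Big)\le\log\Big(1+\frac{|P\xi|_S}{\sqrt{md}}\Big)+\log\Big(1+\frac{1+|\xi|_S}m\Big)+C'm\epsilon .$$

By (14) and $\mathbb E|\eta|_S^2\le m$, the expectation is at most $C+o(1)$. The integral of the kernel in (13) over $\mathbb R^d$ is at most $(d+1)v_d(md)^{d/2}\det\hat A^{-1/2}$. Thus

$$\sup_{\zeta\in\mathcal Z}R(Q,\zeta)\le\Lambda+\tfrac d2\log m+Cd+o(1).$$

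*Step 4: lower bound.* Let $\mathbb P$ be the law of (1) with $\zeta=\frac12\sum c_ig_i\zeta_i$, where the $g_i$ are independent standard normal variables. Given $\vartheta$, the error $\xi$ is Gaussian with a covariance $S_0$ between $S/4$ and $S$. The field $S_0$ also satisfies the first inequality in (15).

Let $\mathbb P'$ be $\mathbb P$ conditioned on $\sum c_i|g_i|\le2$. This event has probability at least $\frac12$ and implies $\zeta\in\mathcal Z$. Let $Q_0$ be the posterior under $\mathbb P$. For any procedure $Q_1$, Jensen's inequality gives

$$\mathbb E'\log(Q_1/Q_0)\le\log\big(2\,\mathbb E[Q_1/Q_0]\big)=\log2 .$$

Hence $R^*\ge\mathbb E'[-\log Q_0]-\log2$.

Let $f$ be the joint Lebesgue density of $(\vartheta,Y)$ under $\mathbb P$, and put $E=\{u:u^\top A(\vartheta)u\le d\}$. This ellipsoid lies between the centred balls of radii $c'\sigma$ and $C'\Delta$. We have

$$\frac1{p_0(\vartheta)Q_0(\vartheta\,|\,Y)}\ge\int_{E\cap(T-\vartheta)}\frac{f(\vartheta+u,Y)}{f(\vartheta,Y)}\,du .$$

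On this domain $|Ju|_{S_0}^2\le4d$, and (15) and Taylor's theorem give, uniformly,

$$\log\frac{f(\vartheta+u,Y)}{f(\vartheta,Y)}=\xi^\top S_0^{-1}Ju-\tfrac12|Ju|_{S_0}^2+o(1)\big(1+|\xi|_{S_0}^2\big).$$

Apply Jensen's inequality to the integral, noting that $\mathbb E'[|\xi|_{S_0}^2\,|\,\vartheta]\le2m$. If $\vartheta+E\subset T$, the linear term integrates to zero. The remaining $\vartheta$ have prior mass $O(\Delta)$, and for them the domain still has volume at least $c'\sigma^d$. They cost $O(\Delta(1+\log(\Delta/\sigma)))=o(1)$.

Since $\operatorname{vol}E=v_dd^{d/2}\det A^{-1/2}$, we conclude that $R^*\ge\Lambda-2d-\log2-o(1)$. Together with Step 3, this proves the theorem. ∎

**Remark 3.** A matrix scale can also remove bias. Let $\mathcal Z=\{t\zeta_0:|t|\le1\}$, where the angle between $\zeta_0$ and the range of $J$ is bounded below. Then $A\succeq c'\sigma^{-2}\mathrm{Id}$, so Step 3 gives risk at most $d\log\sigma+O(1)$, as with an exact forward operator. The least-squares mode can still have bias of order $\Delta\gg\sigma$.

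## 4 Posterior evaluation

**Posterior gradients.** Write $\mathrm{QF}=|y-\widetilde{\mathcal G}(\vartheta)|^2/s^2(\vartheta)$. Wherever $\mathrm{QF}$ is differentiable, the Cauchy loss has gradient

$$\frac{m+1}{2m}\Big(1+\frac{\mathrm{QF}}m\Big)^{-1}\nabla_\vartheta\mathrm{QF}.$$

The middle factor is the IMQ factor with $q^2=m$. In the gradient of the dynamic posterior of Reimann et al. (2026), this factor appears squared. Applying it to the gradient of the misfit, instead of to the misfit, therefore gives a universal loss at the same cost per evaluation.

**Parameter tuning.** The scale in Theorem 3.3 depends on $\mathcal Z$. If $\mathcal Z$ is unknown, we average normalised tempered posteriors:

$$\bar Q=\sum_{k\ge0}\alpha_kQ_k,\qquad\alpha_k=\frac1{(k+1)(k+2)},\qquad Q_k(\vartheta\,|\,y)=\frac1{Z_k(y)}\exp\Big(-\frac{|y-\widetilde{\mathcal G}(\vartheta)|^2}{2\cdot4^k\sigma^2}\Big).$$

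Such mixing weights are familiar from universal coding of the integers (Elias, 1975). Sampling $\bar Q$ means drawing $k$ and then sampling one tempered posterior. No further forward solves are needed.

**Theorem 4.1 (Unknown error class).** *Simultaneously for all classes satisfying Assumptions 1 and 2,*

$$\operatorname{gap}(\bar Q)\le9m+4\log\big(2+\log_2(1+\delta/\sigma)\big).$$

*Conversely, for every $M\in\mathbb N$ there are a prior and a surrogate such that every procedure has gap at least $\log M-C'$ on some such class with $\kappa=0$ and $\delta/\sigma\le2^M$. Here $C'$ depends only on $m$.*

*Proof.* Let $\sigma=1$ and fix $\zeta\in\mathcal Z$. Define $K$, $D$ and $\mu$ from the scale $s=(1+|\zeta|^2/m)^{1/2}\in\mathcal S$. For a dyadic cube $D$ of side $2^k$, put

$$W(D)=\int\exp\big(-|x_D-\widetilde{\mathcal G}|^2/4^{k+1}\big)\,d\pi_0 .$$

The inequality $|y-x|^2\ge\frac12|x_D-x|^2-|y-x_D|^2$ and the bound $\bar Q\ge\alpha_KQ_K$ give

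$$-\log\bar Q(\vartheta\,|\,Y)\le\log\frac1{\alpha_K}+\frac{|\xi|^2+|Y-x_D|^2}{2\cdot4^K}+\log W(D).$$

The middle term has expectation at most $\frac12(4+\frac{25}4)m$. At each level $k$, the values $W(D)$ sum to at most $(1+2\sqrt\pi)^m\le5^m$. Thus $\mathbb E[\alpha_KW(D)/\mu(D)]\le5^m$, and Jensen's inequality gives

$$\mathbb E\log W(D)\le-H(D)+m\log5+\mathbb E\log(1/\alpha_K).$$

Finally, $\mathbb E\log(1/\alpha_K)\le2\log(2+\mathbb EK)$. Lemma 3.2 proves the first claim.

For the converse, take the uniform prior on $[0,N]^m$ with $N=2^M$ and $\widetilde{\mathcal G}=\mathrm{id}$. For $k=1,\dots,M$, let $\mathcal Z_k$ consist of the constants of norm at most $2^k$. The procedure $Q_k$ shows that $R^*(\mathcal Z_k)\le m\log(2^k/N)+C'$.

Draw $k$ uniformly, and then $\zeta$ uniformly from the shell $2^{k-1}<|\zeta|\le2^k$. The shells are disjoint, so

$$h(Y\,|\,\vartheta)\ge h(\zeta)\ge\log M+m\,\mathbb E\log2^k-C' .$$

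Also $h(Y)\le m\log N+C'$. By (2), the average gap over the $M$ classes is at least $\log M-C'$. ∎

## 5 The cost of Gaussian error models

We now measure the effect of the loss in forward solves. Let $T=[0,1]^d$ with uniform prior, and let $m=d$. Fix $1\le p<2$ and an integer $k$ such that $W^{k,p}(T)$ embeds in $C^1(T)$. Put

$$\mathcal F=\{\mathrm{id}+f:\|f\|_{W^{k,p}}\le c_0\},$$

with $c_0>0$ so small that each such $f$ is $\frac12$-Lipschitz.

A *method* evaluates $\mathcal G\in\mathcal F$ at $n$ points before seeing $y$, deterministically but possibly adaptively, and returns a procedure $Q$. Its error $\mathcal E$ is the expected KL divergence from the exact posterior to $Q$, maximised over $\mathcal F$. The method is *Gaussian* if it always returns

$$Q(\vartheta\,|\,y)\propto\exp\big(a(\vartheta)-\tfrac12|y-\widetilde{\mathcal G}(\vartheta)|_{\Gamma(\vartheta)}^2\big),\tag{16}$$

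where $a$, $\widetilde{\mathcal G}$ and $\Gamma^{-1}$ are bounded and measurable and depend arbitrarily on the training data. This covers mean and marginal GP likelihoods with fitted hyperparameters, tempering tuned offline, and Gaussian approximation error models.

**Theorem 5.1 (Polynomial separation).** *Let $\gamma=\frac kd$ and $\gamma_2=\frac kd-\frac1p+\frac12$. For $\sigma\le1$ and $n\ge C'$, with constants depending only on $d,k,p,c_0$:*

1. *Every method has $\mathcal E\ge c'\log(n^{-\gamma}/\sigma)-C'$. The Cauchy loss with $s=\sigma$, $a=0$ and a piecewise polynomial surrogate achieves $\mathcal E\le C'+C'\log(1+n^{-\gamma}/\sigma)$.*
2. *Every Gaussian method has $\mathcal E\ge c'\log(n^{-\gamma_2}/\sigma)-C'$. Some Gaussian method achieves $\mathcal E\le C'(n^{-\gamma_2}/\sigma)^2$.*

*Hence the number of solves needed for bounded error as $\sigma\to0$ is of exact order $\sigma^{-1/\gamma}$ in general, and $\sigma^{-1/\gamma_2}$ for Gaussian methods.*

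For $W^{2,1}$ on an interval, these orders are $\sigma^{-1/2}$ and $\sigma^{-2/3}$. For $W^{d+1,1}$ with large $d$, Gaussian methods need almost the square of the optimal number.

*Proof. Upper bounds.* Interpolate by polynomials of degree $k-1$ on grid cubes of side $\ell\asymp n^{-1/d}$. On each cube, the uniform error is at most $C'\ell^{k-d/p}$ times the local $W^{k,p}$ seminorm (Ciarlet, 1978, Section 3.1). Summing gives

$$\|\zeta\|_{L^1}\le C'n^{-\gamma},\qquad\|\zeta\|_{L^2}\le C'n^{-\gamma_2}.$$

By the chain rule for KL divergence, the expected divergence between posteriors is at most the prior average of the divergence between likelihoods. For the Cauchy likelihood this is at most $C'+(d+1)\log(1+\|\zeta\|_{L^1}/\sigma)$. For the uncorrected Gaussian likelihood it equals $\|\zeta\|_{L^2}^2/(2\sigma^2)$.

*Preparation for the lower bounds.* Run the method on $\mathcal G=\mathrm{id}$, and let $Q$ be its output. Divide $T$ into $M=\ell^{-d}$ cubes with $2n\le M\le2^{d+1}n$. At least half of them have no evaluation point in their interior. Call these cubes *free*.

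For a free cube $i$, let $\varphi_i$ be a rescaled copy of a fixed smooth bump, supported in its interior and equal to one on the concentric cube of side $\ell/2$. Call that smaller cube the *core*. Put $\varphi_i=0$ for the other cubes. The method returns the same $Q$ for every perturbation of the identity by these bumps.

Each $\mathcal G\in\mathcal F$ is injective with Jacobian determinant at least $2^{-d}$. Its mutual information is therefore at least $-d\log\sigma-C'$. So, for any random perturbation of this kind within $\mathcal F$,

$$\mathcal E\ge\mathbb E[-\log Q(\vartheta\,|\,Y)]-d\log\sigma-C'.\tag{17}$$

All observations below have bounded second moments, so their entropies are at most $C'$. Let $u$ be uniform on $[-1,1]^d$.

*All methods.* Take $f=c'\ell^ku\sum_i\varphi_i$. Conditional on $\vartheta$, the entropy of $Y$ is at least $d\log\ell^k-C'$ in the cores and at least $d\log\sigma$ elsewhere. The cores have total volume $v\ge2^{-d-1}$. By (2) and (17),

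$$\mathcal E\ge vd\log(\ell^k/\sigma)-C' .$$

Since also $\mathcal E\ge0$, this proves part 1.

*Gaussian methods.* Take $f=b\,u\,\varphi_i$ with $i$ uniform on the $M$ cubes. Choose $b\asymp\ell^{k-d/p}$ so that $\|f\|_{W^{k,p}}\le c_0$ and $\ell/(2b)$ is an integer. This is possible because $k-d/p\ge1$.

Tile the cores by blocks of side $b$, and put $\epsilon=2^{-d}/M$. For $\vartheta$ in a block $B$, the conditional law of $X=\mathcal G(\vartheta)$ dominates the measure $\frac12P(\vartheta,\cdot)$, where

$$P(\vartheta,\cdot)=(1-\epsilon)\,\delta_\vartheta+\epsilon\,\mathrm{Unif}(B).$$

We construct a more diffuse kernel that (16) cannot distinguish from $P$. Rescale $B$ to $[0,1]^d$. Let $\mathsf D_N$ be the $d$-fold product of the Bernstein–Durrmeyer kernel

$$(N+1)\sum_{j=0}^Nb_j(x)b_j(z),\qquad b_j(x)=\binom Njx^j(1-x)^{N-j}.$$

This one-dimensional kernel is symmetric and Markov. The Legendre polynomials of degrees one and two on $[0,1]$ are eigenfunctions, with eigenvalues $\frac N{N+2}$ and $\frac{N(N-1)}{(N+2)(N+3)}$ (Derriennic, 1981). Its density is at most $(N+1)\max_jb_j(x)\le C\sqrt{N/(x(1-x))}$. Hence

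$$\int h\big(\mathsf D_N(x,\cdot)\big)\,dx\ge-\tfrac d2\log N-C'.\tag{18}$$

Let $\phi_j$ run over the orthonormal product Legendre polynomials of total degree one or two. Their eigenvalues satisfy $0\le1-\lambda_j\le6/N$. Define

$$P'(x,dz)=(1-\epsilon)\,\mathsf D_N(x,dz)+\Big[\epsilon+(1-\epsilon)\sum_j(1-\lambda_j)\phi_j(x)\phi_j(z)\Big]dz .$$

The bracket is non-negative for $N=\lceil C'/\epsilon\rceil$. So $P'$ is a symmetric Markov kernel, and $P'\phi_j=(1-\epsilon)\phi_j=P\phi_j$.

In every block, replace the component $\frac12P$ of the conditional law of $X$ by $\frac12P'$. Call the result $X'$ and set $Y'=X'+\eta$. Both kernels preserve $\mathrm{Unif}(B)$, so $Y'$ has the same law as $Y$. It also has the same first and second moments given $\vartheta$.

For (16), $-\log Q(\vartheta\,|\,y)$ is a quadratic polynomial in $y$ plus a function of $y$ alone, and the latter has at most quadratic growth. Therefore, by (2),

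$$\mathbb E[-\log Q(\vartheta\,|\,Y)]=\mathbb E[-\log Q(\vartheta\,|\,Y')]\ge h(Y'\,|\,\vartheta)-C' .$$

The component $\mathsf D_N$ is used with total probability $v'\ge2^{-d-3}$. Conditioning on whether it is used, and applying (18), gives

$$h(Y'\,|\,\vartheta)\ge v'd\log(b\sqrt\epsilon)+(1-v')\,d\log\sigma-C' .$$

By (17), $\mathcal E\ge v'd\log(b\sqrt\epsilon/\sigma)-C'$. Since $b\sqrt\epsilon\asymp n^{-\gamma_2}$, part 2 follows. ∎

## 6 Discussion, challenges and conclusion

In worst-case NLPD over isotropic convex classes, generalised Bayesian inference is an adequate framework for surrogate error: no procedure improves on a suitably scaled and offset Cauchy posterior by more than (8). The two conditions on the weight have separate roles. Condition (W1) limits the penalty for rare large errors, which a convex class can place anywhere in parameter space. Condition (W2) stops distant parameters from collecting the posterior mass. Its failure for the IMQ weight is consistent with the return to the prior that Reimann et al. (2026) observe.

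The results have limits. The constants are not optimised and are too large to rank methods in a small experiment. The guarantees concern the prior-averaged log score. They do not assert nominal coverage of credible sets, or convergence to the exact posterior as the error vanishes. Static weights, which depend on $y$ alone, are outside the characterisation. We have not determined whether the iterated logarithm in (8), for large $\kappa$, or the factor $\log m$ in Theorem 3.5 is necessary.

Computing the extremal scale needs no new forward solves, but we give no efficient algorithm for it. The procedures in Theorems 4.1 and 5.1 are explicit and avoid this step.
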